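# Solving Monotone Problems with Convex Constraints in O(log(1/ε)) Evaluations and Linear Storage in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient projection methods for monotone equations store only a few vectors. Cutting-plane methods converge linearly without smoothness, but store a matrix. We show that the two properties can be combined in every fixed dimension $n$. Consider a bounded monotone mapping on a convex body with a separation oracle and a known interior ball, and suppose that the answers are exact and repeatable. For small $\varepsilon$, our deterministic method reaches accuracy $\varepsilon$ in $n^{O(\sqrt n)}\log(1/\varepsilon)$ evaluations and keeps $O(n\log(1/\varepsilon))$ bits between evaluations. The result covers nonsmooth Lipschitz convex minimization. There the storage is optimal, the number of evaluations is optimal in $\varepsilon$, and the previous high-accuracy bound with this storage was $(C\log(1/\varepsilon))^{n}$. For continuous monotone equations with convex constraints, we obtain R-linear convergence under a local Hölder error bound, given bounds on the least-norm solution and on the mapping.

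**Keywords:** nonlinear monotone equations; convex constraints; limited memory; nonsmooth convex optimization; oracle complexity; R-linear convergence rate

**MSC:** 90C25; 90C60; 65H10; 47H05

## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all }x,y. \tag{2}$$

When a matrix cannot be stored, a common approach to (1) combines a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]; see [2,3]. Song and Liu [4] used the subspace minimization direction of Yuan and Stoer [5] and proved global convergence without Lipschitz continuity. They also stated an R-linear rate under an error bound. The contraction factor in their proof depends on the step size, for which no positive lower bound is given, so that argument does not establish the rate. Their work nevertheless raises a basic question: *can any method that stores a bounded number of vectors converge linearly when the mapping is merely continuous and monotone?*

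With quadratic storage, cutting-plane methods converge linearly [6–8]. Woodworth and Srebro [9] asked how much storage such rates require in convex optimization. It is now known that small storage forces extra evaluations, by factors polynomial in $n$ [10–12]. Davis and Jiang [13] obtained a local, nearly linear rate for nonsmooth functions with additional structure.

For general convex problems, the recursive cutting-plane method of Blanchard, Zhang and Jaillet [14] uses $O(sn\log(1/\varepsilon))$ bits, the space of about $s$ vectors, and $(Cs\log(1/\varepsilon))^{n/s}$ evaluations. To our knowledge, this is the best previous high-accuracy bound. Yu and Blanchard [15] asked whether linear convergence is possible with little memory, and answered negatively for the convex feasibility problem. With $O(n\log(1/\varepsilon))$ bits, that problem needs $(n\log(1/\varepsilon))^{\widetilde\Omega(n^{1/8})}$ queries at high accuracy.

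We prove that the answer is positive for monotone problems, and hence for convex minimization. Let a bounded monotone mapping be given on a convex body with a separation oracle, and suppose that the body contains a known ball of radius $r_Q$. After normalization, put $L=n^4+\lceil\log(1/(r_Q\varepsilon))\rceil$. For every $1\le s\le n$, our method uses

$$n^{O(\sqrt{n/s})}\,L\ \text{ evaluations}\qquad\text{and}\qquad O(snL)\ \text{ bits} \tag{3}$$

(Theorem 2). The evaluations must be exact and repeatable, and only the bits kept between evaluations are counted. With $s=1$ and $\varepsilon\le\min\{r_Q,2^{-n^4}\}$, the storage is that of a bounded number of vectors. The factor $n^{O(\sqrt n)}$ makes this a complexity result rather than a practical method.

The method regenerates its preconditioner from the mapping instead of storing it. Monotonicity allows the preconditioner to be rebuilt from $n$ values near a suitably centred point. The $n$ points at which these values are taken have sparse descriptions, and the precisions needed at the levels of the resulting recursion add up to $O(L)$.

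Several ingredients come from earlier work. We use the shallow-cut ellipsoid method [6,7] and modular computation of determinants [16]. Trading storage for recursive recomputation follows the spirit of [14], and building a box from successive supporting hyperplanes recalls [17].

Section 2 describes the method and its basic properties. Section 3 proves convergence, the bounds (3) and the R-linear rate. Section 4 gives applications and comparisons, and Section 5 concludes.

## 2. The Method for Monotone Problems with Convex Constraints

### 2.1. The Problem and the Computational Model

Throughout, $n\ge2$, logarithms are binary, and the constants in $O(\cdot)$ are absolute. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. For a matrix $A$, let $|A|$ be the largest $\ell_1$ norm of a column, so that

$$\|Aw\|_1\le|A|\,\|w\|_1,\qquad \|A^Tg\|_\infty\le|A|\,\|g\|_\infty .$$

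A *$q$-bit number* is a multiple of $2^{-q}$ of absolute value at most $2^q$.

We first treat the following normalized problem. Problem (1) is reduced to it in Section 3.3.

**Assumption 1.** *The set $Q$ is closed and convex, and $r_Q\mathbb B\subseteq Q\subseteq\mathbb B$ for a known $r_Q>0$. The mapping $H:Q\to\mathbb R^n$ is monotone and $\|H\|\le1$. It need not be continuous.*

**Assumption 2.** *An evaluation at $y$ reports whether $y\in Q$ and returns a vector $a(y)$ that depends only on $y$. If $y\in Q$, then $a(y)=H(y)$. Otherwise, $a(y)$ is a unit vector with $\langle a(y),z-y\rangle\le0$ for all $z\in Q$.*

A *weak solution* is a point $x^*\in Q$ such that

$$\langle H(y),y-x^*\rangle\ge0\quad\text{for all }y\in Q. \tag{4}$$

One exists by the Debrunner–Flor lemma [18].

Storage is measured as in [9]. The state of the method is a string of bits. The next evaluation point and the final output are functions of the state. The next state is a function of the current state and the answer.

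Given $\varepsilon\in(0,1/2]$, we set

$$L=n^4+\Big\lceil\log\frac1{r_Q\varepsilon}\Big\rceil,\quad b=\Big\lfloor\frac L{n^3}\Big\rfloor,\quad \gamma=2^{11},\quad \alpha=\frac1{8n},\quad \theta=\frac1{72n^2},$$

$$\theta_0=2^{-b-1}\theta,\qquad \rho=\frac{84n\gamma^n}{\theta_0},\qquad \tau=\frac{2^{-b}\alpha}{3n\rho}.$$

Since $b\ge n$, both $\rho$ and $1/\tau$ are $2^{O(b)}$.

The method updates a triple $(x,\delta,r)$, where $r\le\delta\le1$ are powers of two and $x+2r\mathbb B\subseteq Q$. The triple is *$\vartheta$-centred* if, for every weak solution $x^*$,

$$x+v\in Q\quad\text{and}\quad\langle H(x+v),v\rangle\le\delta,\qquad\text{where }v=\vartheta(x-x^*). \tag{5}$$

The function $\lambda\mapsto\langle H(x+\lambda v),v\rangle$ is nondecreasing. Hence a $\theta$-centred triple is also $\theta_0$-centred, and it satisfies

$$\langle H(x),x-x^*\rangle\le\delta/\theta. \tag{6}$$

A *cross* is a family of $2n$ points $w_i^\pm$ with $\|w_i^\pm\mp e_i\|_1\le1/4$. For every vector $g$,

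$$\text{some point $w$ of the cross satisfies }\ \langle g,w\rangle\ge\tfrac34\|g\|_\infty. \tag{7}$$

**Lemma 1.** *Let $G$ be monotone on a convex set containing a cross, with $\|G\|_\infty\le\Lambda$ on the cross. Then every $z$ with $\|z\|_1\le1/4$ belongs to this set, and $\|G(z)\|_\infty\le3\Lambda$.*

**Proof.** By (7), no hyperplane separates $z$ from the convex hull of the cross. Applying (7) to $g=G(z)$ gives

$$\tfrac12\|G(z)\|_\infty\le\langle G(z),w-z\rangle\le\langle G(w),w-z\rangle\le\tfrac32\Lambda.\qquad\square$$

### 2.2. The Preconditioner and Its Properties

Fix a $\theta_0$-centred triple. A matrix $D$ is *safe* if

$$x+Dw\in Q\quad\text{and}\quad\|D^TH(x+Dw)\|_\infty\le\delta\qquad\text{whenever }\|w\|_1\le2 .$$

The matrix $rI$ is safe. If $D$ is safe and $|A|\le1$, then $DA$ is safe.

We seek a safe matrix in whose coordinates all weak solutions are close to $x$. The following algorithm stretches a box until some value of the mapping becomes too large. It then replaces one pair of faces by a pair normal to that value. The tolerances leave room for rounding, and the choices they allow are specified in Section 3.2.

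**Algorithm 1.** *Construction of the preconditioner.*

**Step 0.** Set $j=0$, $r_0=r$ and $N_0=I/r$, and declare all indices *free*. Indices that cease to be free are called *fixed*. At stage $j$, write $D_j=N_j^{-1}$ and $D_j(t)=D_jT_j(t)$. Here $T_j(t)$ is diagonal, with entry $t$ at free indices and $1$ at fixed indices.

**Step 1.** For $t=1,2,4,\dots$, perform the following test until it first fails, at $t=t_j$. Choose $2n$ *probes* $y_i^\pm$ with

$$\big\|N_j\big(y_i^\pm\mp D_j(t)e_i\big)\big\|_1\le1/4, \tag{8}$$

and put $g(y)=D_j(t)^Ta(x+y)$ for each probe $y$.

- (a) If $x+y\notin Q$ for some probe, retain only that probe and let $\Gamma$ be the largest $|g_l(y)|$ with $l$ free. The test fails.
- (b) Otherwise, retain all probes. Let $\Gamma$ be the maximum of $\delta$ and all $|g_l(y)|$ with $l$ free. The test passes if $\Gamma\le2\delta$ and fails if $\Gamma>3\delta$. In between, either outcome is allowed.

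**Step 2.** From the failed test, choose a retained probe $y_j$ and a free index $l_j$ with $|g_{l_j}(y_j)|\ge\Gamma/2$. Choose a power of two $\nu_j\in[\Gamma/2,2\Gamma]$. Let $E_j$ be the identity matrix with row $l_j$ replaced by $g(y_j)^T/\nu_j$. Declare $l_j$ fixed, and set

$$N_{j+1}=\gamma E_jT_j(t_j)^{-1}N_j,\qquad r_{j+1}=t_jr_j/\gamma .$$

**Step 3.** Increase $j$ by one. If $j<n$, go to Step 1. Otherwise, return $D=D_n$.

Write $a_j=a(x+y_j)$. By induction, the rows of $N_j$ are

$$\gamma^{j-i}\nu_i^{-1}a_i^T\ \text{ in position }l_i\ (i<j),\qquad e_l^T/r_j\ \text{ in each free position }l. \tag{9}$$

In particular, the free columns of $D_j$ are orthogonal to $a_0,\dots,a_{j-1}$. This is a nonlinear form of conjugacy.

The next lemma is the key geometric fact. It bounds $\langle a,x-x^*\rangle$ on *both* sides, whereas an ordinary cutting plane gives only one side.

**Lemma 2.** *Suppose that $D_j$ is safe. Let $x^*$ be a weak solution and $v=\theta_0(x-x^*)$. In every test at stage $j$, each retained probe satisfies*

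$$\|g(y)\|_\infty\le7\Gamma,\qquad|\langle a(x+y),v\rangle|\le42\Gamma. \tag{10}$$

*The test with $t=1$ passes. If a test passes, then $D_j(t)/64$ is safe and $tr_j\le4/3$.*

**Proof.** By (8), the points $w=D_j(t)^{-1}y$ form a cross.

If $i$ is fixed, then $D_j(t)e_i=D_je_i$, so $\|N_jy_i^\pm\|_1\le5/4$. Safety shows that $x+y_i^\pm\in Q$ and that the fixed components of $g(y_i^\pm)$ are at most $\delta$ in absolute value. In case (b), therefore, $\|g(y_i^\pm)\|_\infty\le\Gamma$. When $t=1$, the same reasoning applies to all probes and all components, so the test passes.

Now let $y$ be a retained probe with a free index, and suppose that $\|g(y)\|_\infty>\Gamma$. The maximum is then attained at a fixed index. Let $y'$ be the probe with that index and with the sign of that component, and let $w'=D_j(t)^{-1}y'$. Then

$$\langle g(y),w'-w\rangle\ge\tfrac12\|g(y)\|_\infty-\Gamma .$$

In case (a), the left side is nonpositive because $x+y'\in Q$. In case (b), monotonicity bounds it by $\langle g(y'),w'-w\rangle\le\frac52\Gamma$. This proves the first inequality in (10).

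Write $a=a(x+y)$. We have $|\langle a,y\rangle|=|\langle g(y),w\rangle|\le9\Gamma$. In both cases $\langle a,x^*-x-y\rangle\le0$, and hence

$$\langle a,v\rangle\ge-9\Gamma .$$

In case (a), $x+v\in Q$ gives $\langle a,v\rangle\le\langle a,y\rangle\le9\Gamma$. In case (b), put $h=H(x+v)$. Monotonicity and (5) give, for every probe,

$$\langle a,v\rangle+\langle h,y\rangle\le\langle a,y\rangle+\langle h,v\rangle\le10\Gamma. \tag{11}$$

Thus $\langle h,y\rangle\le19\Gamma$ for every probe. By (7), $\|D_j(t)^Th\|_\infty\le\frac43\cdot19\Gamma$, so $|\langle h,y\rangle|\le32\Gamma$. Substitution in (11) gives $\langle a,v\rangle\le42\Gamma$, which completes (10).

Suppose that the test passes. Apply Lemma 1 to $w\mapsto D_j(t)^TH(x+D_j(t)w)$ with $\Lambda=21\delta$. It shows that $D_j(t)/64$ is safe. Finally, let $l$ be free. By (8) and (9), the $l$th coordinates of $x+y_l^+$ and $x+y_l^-$ differ by at least $\frac32tr_j$. Both points lie in $\mathbb B$, so $tr_j\le4/3$. $\square$

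**Lemma 3.** *Algorithm 1 terminates, and every $D_j$ is safe. For $0\le i\le j\le n$,*

$$|N_jD_i|\le\gamma^{2n},\qquad|N_iD_j|\le t_i\cdots t_{j-1},\qquad t_0\cdots t_{n-1}\le\gamma^n/r. \tag{12}$$

*Moreover, $\|D^{-1}(x^*-x)\|\le\rho$ for every weak solution $x^*$.*

**Proof.** Suppose that $D_j$ is safe. By Lemma 2, $2\le t_j\le8/(3r_j)$, and $D_j(t_j/2)/64$ is safe.

The new row of $E_j$ has entries of absolute value at most $14$. Its diagonal entry has absolute value at least $1/4$, and at least $1/14$ of that of any other entry. Hence $|E_j|\le15$ and $|E_j^{-1}|\le15$. Now

$$D_{j+1}=\frac{D_j(t_j/2)}{64}\cdot\frac{64\,T_j(2)E_j^{-1}}{\gamma},$$

and the second factor has norm at most $1920/2048$. So $D_{j+1}$ is safe.

We also have $|N_{j+1}D_j|\le15\gamma\le\gamma^2$ and $|N_jD_{j+1}|\le t_j$. Together with $r\,t_0\cdots t_{n-1}/\gamma^n=r_n\le1$, these give (12).

By (9) and (10), each entry of $N_n(x^*-x)$ has absolute value at most $84\gamma^n/\theta_0$. This proves the last assertion. $\square$

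### 2.3. The Complete Method

In the coordinates given by $D$, the remaining task needs only $O(b)$ bits of precision. We solve it by the shallow-cut ellipsoid method. Below, $K\ge1$ is an absolute integer constant, fixed in Lemma 4.

**Algorithm 2.** *One phase, starting from a $\theta_0$-centred triple $(x,\delta,r)$.*

**Step 0.** Obtain $D$ from Algorithm 1. Set $\delta'=2^{-b}\delta$, $c=0$ and $A=\rho I$. Write $\phi(w)=x+D(c+\alpha Aw)$ for the current $c$ and $A$.

**Step 1.** If one of the points $c\pm\alpha Ae_i$ has norm greater than $\rho$, let $g$ be that point and go to Step 3.

**Step 2.** Choose a cross and evaluate at its images $\phi(w)$. If some $\phi(w)\notin Q$, or if $\|A^TD^Ta(\phi(w))\|>2\delta'$, set $g=D^Ta(\phi(w))$ and go to Step 3. This is also allowed when the norm exceeds $\delta'$. Otherwise, go to Step 4.

**Step 3.** Choose a unit vector $e$, described by $O(n\log n)$ bits, within distance $\alpha$ of $A^Tg/\|A^Tg\|$. Replace $c+A\mathbb B$ by the ellipsoid of least volume containing

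$$\{c+A\xi:\ \xi\in\mathbb B,\ \langle e,\xi\rangle\le1/(2n)\},$$

and go to Step 1.

**Step 4.** Choose $x'=\phi(w_0)$ with $\|w_0\|_1\le1/8$. Return $(x',\delta',r')$, where $r'=2^{-Kb}r$.

The full method first centres the initial point in $Q$ and then reduces $\delta$. Let $Q_\lambda=Q\cap\lambda\mathbb B$. A separation oracle for $Q_\lambda$ is immediate from the one for $Q$.

**Algorithm 3.** *The complete method.*

**Step 0.** Set $x=0$, $\delta=1$ and $\lambda=r_Q$. Let $r$ be the largest power of two not exceeding $r_Q/2$.

**Step 1.** While $\lambda<1$, replace $\lambda$ by $2^b\lambda$, apply Algorithm 2 to the zero mapping on $Q_\lambda$, and reset $\delta=1$.

**Step 2.** Apply Algorithm 2 to $H$ on $Q$ repeatedly until $\delta\le\theta\varepsilon$. Return $x$.

## 3. Convergence Analysis

### 3.1. Global Convergence

**Lemma 4.** *For a suitable absolute constant $K$, Algorithm 2 stops after $O(n^2b)$ iterations and returns a $\theta$-centred triple. Throughout, $\|A^{-1}\|\le n/\tau$.*

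**Proof.** Fix a weak solution $x^*$. Put $z^*=D^{-1}(x^*-x)$, $G(z)=D^TH(x+Dz)$ and

$$\Sigma=\{(1-\lambda)z^*+\lambda z_0:\ 0\le\lambda\le\tau,\ \|z_0\|_1\le1\}.$$

By Lemma 3, $\Sigma\subseteq\rho\mathbb B$ and $x+D\Sigma\subseteq Q$. The set $\Sigma$ contains $z^*$ and a ball of radius $\tau/n$. We show that it stays inside $c+A\mathbb B$.

Let $\hat z=c+\alpha Aw$ be the point at which $g$ was obtained, so that $\|w\|\le5/4$. We claim that

$$\langle g,z-\hat z\rangle\le\alpha\|A^Tg\|\qquad(z\in\Sigma). \tag{13}$$

The left side is nonpositive if $g$ comes from Step 1 or from a point outside $Q$. In the remaining case $g=G(\hat z)$. Since Step 1 was passed, $\|\alpha Ae_i\|\le\rho$ for all $i$, and so $\|\hat z\|\le2\rho$. By (4), monotonicity and safety,

$$\langle g,z-\hat z\rangle\le\lambda\langle G(z_0),z_0-\hat z\rangle\le3n\rho\tau\delta=\alpha\delta'\le\alpha\|A^Tg\|.$$

This proves (13). For $z=c+A\xi\in\Sigma$ with $\xi\in\mathbb B$, it follows that

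$$\langle e,\xi\rangle\le\tfrac54\alpha+\alpha+\alpha\le1/(2n).$$

So Step 3 preserves the inclusion, which also gives $\|A^{-1}\|\le n/\tau$.

The least ellipsoid containing $\{\xi\in\mathbb B:\langle e,\xi\rangle\le1/(2n)\}$ has volume at most $\exp(-c_0/n)\operatorname{vol}\mathbb B$, for an absolute constant $c_0>0$ [7, Section 3.3]. The number of iterations is therefore $O(n^2\log(n\rho/\tau))=O(n^2b)$.

At termination, apply Lemma 1 to $w\mapsto A^TD^TH(\phi(w))$. It gives

$$\phi(w)\in Q,\qquad\|A^TD^TH(\phi(w))\|_\infty\le6\delta'\qquad(\|w\|_1\le1/4).$$

Write $z^*=c+A\xi^*$ with $\xi^*\in\mathbb B$. Then $v'=\theta(x'-x^*)$ equals $\alpha DAw_1$, where

$$w_1=\theta(w_0-\xi^*/\alpha),\qquad\|w_1\|_1\le9n^2\theta=1/8 .$$

Hence $x'+v'=\phi(w_0+w_1)\in Q$ and $\langle H(x'+v'),v'\rangle\le6\alpha\delta'/8\le\delta'$.

Finally, (12) gives $|D^{-1}|\le\gamma^{2n}/r$. For $\|u\|\le2r'$ we obtain

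$$\|(\alpha DA)^{-1}u\|_1\le\frac{2n^2\gamma^{2n}}{\alpha\tau}\,2^{-Kb}\le\frac18$$

when $K$ is a sufficiently large absolute constant. Thus $x'+2r'\mathbb B\subseteq Q$. The computation does not depend on the choice of $x^*$, so (5) holds for every weak solution. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 3 stops after $O(n^3)$ phases, and $r\ge2^{-O(L)}$ throughout. Its output $x\in Q$ satisfies*

$$\langle H(x),x-x^*\rangle\le\varepsilon\quad\text{for every weak solution }x^*. \tag{14}$$

**Proof.** For the zero mapping, every feasible point is a weak solution. Being $\theta$-centred on $Q_\lambda$ thus means that $x+\theta(x-z)\in Q_\lambda$ for all $z\in Q_\lambda$. This holds initially.

Suppose that it holds for $\lambda$, and let $z\in Q_{2^b\lambda}$. Then $2^{-b}z\in Q_\lambda$. The point $x+\theta_0(x-z)$ is the convex combination of

$$x+\theta(x-2^{-b}z),\qquad 0,\qquad x$$

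with weights $\frac12$, $\theta_0(2^b-1)$ and the remainder. So the triple is $\theta_0$-centred on $Q_{2^b\lambda}$, and Lemma 4 applies.

At the end of Step 1 we have $Q_\lambda=Q$ and $\delta=1$. The triple is then $\theta$-centred for $H$, because $\|H\|\le1$ and $\|v\|\le2\theta$. Lemma 4 and (6) now give (14).

There are $O(L/b)=O(n^3)$ phases, and each decreases $\log r$ by $Kb$. $\square$

### 3.2. Storage and Number of Evaluations

The matrix $D$ has $n^2$ entries of high precision and cannot be stored. We first record that a matrix can be inverted by reading its rows repeatedly.

**Lemma 5.** *Let $q\ge n^2$ be an integer, and let $|W|,|W^{-1}|\le2^q$. Suppose that a deterministic routine returns any requested row of $W$ with entrywise error at most $2^{-4q}$. Then any entry of $W^{-1}$ can be computed deterministically, as an $O(q)$-bit number with error at most $2^{-q}$, using $7n^3$ calls and $O(nq)$ additional bits.*

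**Proof.** Rounding the returned entries to multiples of $2^{-4q}$ defines a fixed matrix $\widetilde W$ with $|\widetilde W-W|\le2n2^{-4q}$. Hence

$$|\widetilde W^{-1}-W^{-1}|\le4n2^{-2q}\le2^{-q-1}.$$

The determinant and the cofactors of the integer matrix $2^{4q}\widetilde W$ have absolute value at most $2^{6nq}$.

For each of the first $7n^2$ primes, take its least power that is at least $2^{q/n}$. These moduli have $O(q/n)$ bits each, and their product is at least $2^{7nq}$. For one modulus at a time, read all rows and store their residues, which takes $O(nq)$ bits. Compute the determinant and the required cofactor modulo this number, and merge them into two running residues by the Chinese remainder theorem. These also take $O(nq)$ bits. At the end both integers are known, and Cramer's rule gives the entry. $\square$

**Lemma 6.** *Let $1\le m\le n$ and $p=\lceil n/m\rceil$. Suppose that $x$ has $O(L)$-bit entries and that $r\ge2^{-O(L)}$. Then Algorithm 1 can be carried out with $O((m^2+n)L)$ bits and $n^{O(p)}L$ evaluations. Afterwards, with the same storage and for any absolute constant $K'$, each entry of $D$ can be computed with error at most $2^{-K'L}$ using $n^{O(p)}$ evaluations.*

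**Proof.** *Blocks.* Put $j_k=\min\{km,n\}$. Block $k$ consists of the stages $j_k\le j<j_{k+1}$. Define

$$\beta_k=n^2+\sum_{j_k\le j<j_{k+1}}\log t_j .$$

For the block in progress, the sum covers the completed stages and the current $t$. By (12),

$$\sum_k\beta_k=O(L). \tag{15}$$

We shall define matrices $S_k$ with $O(\beta_k)$-bit entries such that the products $B_k=rS_0\cdots S_{k-1}$ satisfy

$$|N_{j_k}B_k-I|\le1/2. \tag{16}$$

This is clear for $B_0=rI$. From (12) and (16),

$$|N_jB_k|\le2\gamma^{2n}\ \ (j\ge j_k),\qquad|(N_jB_k)^{-1}|\le2^{\beta_k+1}\ \ (j_k\le j\le j_{k+1}). \tag{17}$$

None of these matrices is stored. For each completed stage $j$, we record $t_j$, $l_j$, $\nu_j$ and a vector $\kappa_j$, called the *key* of the probe $y_j$. Put $\eta=\gamma^{-2n}/10$.

*Three routines.*

**Entry$(k)$** returns an entry of $S_k$ for a completed block $k$. By definition, $S_k$ is the approximate inverse of $W=N_{j_{k+1}}B_k$ produced by Lemma 5, with the rows supplied by Row below. We take $q$ to be a fixed multiple of $\beta_k$, large enough that $|WS_k-I|\le1/2$. This gives (16) for $k+1$, and $|S_k|\le2^{2\beta_k}$.

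**Point$(k,\kappa)$** takes a key $\kappa$ with $O(\beta_k)$-bit entries. It applies Lemma 5 to $Z=N_{j_k}B_k$, with $q$ a fixed multiple of $n^2+\lceil\log(1+\|\kappa\|_1)\rceil$. This gives a vector $w$ with $O(\beta_k)$-bit entries and

$$\|w-Z^{-1}\kappa\|_1\le\eta .$$

The routine multiplies $w$ exactly by $S_{k-1},\dots,S_0$ and $r$, in this order, using Entry. It then evaluates at $x+y$, where $y=B_kw$. After multiplication by $S_h$, the entries have $O(\beta_h+\dots+\beta_k)$ bits.

**Row$(k,j)$**, for $j_k\le j\le j_{k+1}$, returns a row of $N_jB_k$ with a requested error $2^{-q}$. It starts from the corresponding row of $N_jB_0=rN_j$, given by (9). A free row is known. For the row in position $l_i$, it obtains $a_i$ by calling Point with the key $\kappa_i$ and the block of stage $i$.

It then multiplies by $S_0,\dots,S_{k-1}$, in this order. It rounds the initial row and each product so that the row of $N_jB_h$ is held with error at most

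$$2^{-q-3(\beta_h+\dots+\beta_{k-1})}.$$

This is possible because $|S_h|\le2^{2\beta_h}$. By (17), that row needs $O(q+\beta_h+\dots+\beta_k)$ bits per entry. In calls made by Entry$(k)$ and Point$(k,\cdot)$, we have $q=O(\beta_k)$.

*Cost of the routines.* For $k=0,1,\dots$ in turn, list the routines in the order

$$\text{Row}(k,j_k),\qquad\text{Point}(k,\cdot),\qquad\text{Row}(k,j)\text{ with }j>j_k,\qquad\text{Entry}(k).$$

Each routine calls only routines that come earlier in the list, so the definitions are not circular. In particular, the point used by Point$(k,\kappa)$ depends only on $\kappa$ and the record of the blocks before $k$. Repeated calls evaluate at exactly the same point, and by Assumption 2 they receive the same answer.

The depth of recursion is at most $4p$, and each routine makes $n^{O(1)}$ calls. One call therefore costs $n^{O(p)}$ evaluations.

While a routine of block $k$ waits for a routine of block $h\le k$, it holds $O(n(\beta_h+\dots+\beta_k))$ bits. Along a chain of pending calls, the block numbers are nonincreasing and each occurs at most four times. Each $\beta_k$ thus appears in at most five of these sums. By (15), the pending calls hold $O(nL)$ bits in total. The innermost routine and the counters also fit in $O(nL)$ bits.

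*Access to the matrices.* By (12), $|N_j|$ and $|D_j(t)|$ are $2^{O(L)}$. A row of $N_j$ is obtained from (9) by at most one call of Point. For a column of $D_j$, use

$$D_j=B_k(N_jB_k)^{-1}$$

and Lemma 5 with $q=O(L)$. Only the outermost inversion and its calls of Row use this larger precision, so it adds $O(nL)$ bits once. Hence the entries of $N_j$ and $D_j$ are available to within $2^{-K'L}$, at a cost of $n^{O(p)}$ evaluations each.

*Choice of probes and keys.* Consider a test at stage $j$ of block $k$, and let $u=\pm D_j(t)e_i$. The vector $N_ju$ has only one nonzero entry. By (9), each row of $N_{j_k}$ outside the positions $l_{j_k},\dots,l_{j-1}$ is a multiple of the same row of $N_j$. Consequently, $N_{j_k}u$ has at most $m$ nonzero entries, in known positions. By (12), their absolute values are at most $2^{\beta_k}$.

Compute a key $\kappa$ supported in these positions, with $O(\beta_k)$-bit entries and $\|\kappa-N_{j_k}u\|_1\le\eta$. Use the probe $y$ produced by Point$(k,\kappa)$. By (16),

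$$\|N_{j_k}(y-u)\|_1\le\tfrac52\eta .$$

By (12), $\|N_j(y-u)\|_1\le1/4$, which is (8).

In every test $\Gamma=2^{\pm O(L)}$. For the lower bound in case (a), note that $n^{-1/2}\le\|a(x+y)\|_\infty\le7|N_j|\Gamma$. It therefore suffices to round each answer to $O(L)$ bits and to compute $g(y)$ to within $2^{-K'L}$. The outcome of the test and the choices in Step 2 can then be made within their tolerances. Probes are processed one at a time, and only the best candidate is kept.

The recorded keys take $O(m^2\sum_k\beta_k)=O(m^2L)$ bits. The other recorded numbers take $O(n\log L)$ bits. By (12), there are $O(L)$ tests, which completes the proof. $\square$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $1\le s\le n$. Algorithm 3 has a deterministic implementation that finds $x\in Q$ satisfying (14) with*

$$n^{O(\sqrt{n/s})}L\ \text{ evaluations}\qquad\text{and}\qquad O(snL)\ \text{ bits},$$

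*where $L=n^4+\lceil\log(1/(r_Q\varepsilon))\rceil$.*

**Proof.** Use Lemma 6 with $m=\lceil\sqrt{sn}\,\rceil$, so that $m^2\le4sn$ and $p\le2\sqrt{n/s}$.

In Algorithm 2, store only the list of vectors $e$. It determines $c$ and $A$, and by Lemma 4 it takes

$$O(n^2b\cdot n\log n)=O(L\log n)$$

bits. Step 1 needs no evaluations.

Whenever Step 2 is reached, $\|c\|\le\rho$, $\|Ae_i\|\le\rho/\alpha$ and $\|A^{-1}\|\le n/\tau$. So $DA$ and its inverse have norms $2^{O(L)}$. Computing $\phi(\pm e_i)$ and $\phi(0)$ to within $2^{-K'L}$ therefore gives admissible evaluation points and an admissible $x'$, all with $O(L)$-bit entries.

The vectors $A^TD^Ta(\phi(w))$ are computed to the same accuracy. This suffices for Step 3, since any such vector used there has norm at least $2^{-O(L)}$. Each product is formed entry by entry, using $n^{O(1)}$ requests for entries of $D$ and a bounded number of vectors.

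One phase thus costs $n^{O(p)}L$ evaluations. The record is discarded after each phase, and there are $O(n^3)$ phases by Theorem 1. $\square$

### 3.3. R-Linear Convergence Rate

We return to (1), with solution set $\Omega^*$. An evaluation now consists of one exact value of $F$ and one exact projection $P_\Omega$.

**Assumption 3.** *The mapping $F$ is continuous and monotone, and $\Omega^*\ne\emptyset$. Numbers $1\le R\le M$ are known such that the least-norm solution $\bar x$ satisfies $\|\bar x\|\le R$, and $\|F\|\le M$ on $R\mathbb B$.*

**Assumption 4.** *There are $\omega,\sigma>0$ such that, for all $y\in\mathbb R^n$ near $\bar x$,*

$$\omega\operatorname{dist}(y,\Omega^*)\le\big(\|F(y)\|+\operatorname{dist}(y,\Omega)\big)^\sigma .$$

For $y\in\Omega$ and $\sigma=2$, this is the inequality assumed in [4]. We also require it at nearby infeasible points. The method does not need to know $\omega$ or $\sigma$.

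**Theorem 3.** *Suppose that Assumption 3 holds, and let $1\le s\le n$.*

*(i) For $\varepsilon\in(0,1/2]$, put $L'=n^4+\log(M/\varepsilon)$. With $n^{O(\sqrt{n/s})}L'$ evaluations and $O(snL')$ bits, one can find $\hat x\in\Omega$ within distance $\varepsilon$ of a point $y$ satisfying $\|F(y)\|\le\varepsilon$.*

*(ii) Suppose that Assumption 4 also holds. Run the method of (i) successively with $\varepsilon_i=2^{-2^i}$, $i=0,1,\dots$. Let $x_k$ be the latest output after $k$ evaluations. Then, for some constant $C$ and all large $k$,*

$$\|x_k-\bar x\|\le C\,2^{-\zeta k},\qquad\zeta=\min\{1,\sigma/2\}\,n^{-O(\sqrt{n/s})}.$$

**Proof.** (i) Put $\mu=(\varepsilon/(4R))^2$ and

$$F_\mu=F+(I-P_\Omega)+\mu I .$$

This mapping is continuous and $\mu$-strongly monotone, so it has a unique zero $y_\mu$. Let $d=\operatorname{dist}(y_\mu,\Omega)$. Monotonicity and the projection inequality give

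$$0=\langle F_\mu(y_\mu),y_\mu-\bar x\rangle\ge d^2+\mu\langle y_\mu,y_\mu-\bar x\rangle .$$

It follows that

$$\|y_\mu\|\le\|\bar x\|,\qquad d\le\tfrac12\sqrt\mu\,R=\varepsilon/8,\qquad\|F(y_\mu)\|\le d+\mu R\le\varepsilon/4. \tag{18}$$

The mapping $H(z)=F_\mu(Rz)/(4M)$ satisfies Assumption 1 on $Q=\mathbb B$, and $y_\mu/R$ is a weak solution. Apply Theorem 2 with accuracy $\mu\varepsilon^2/(16MR)$. After rescaling, we obtain $x$ with

$$\mu\|x-y_\mu\|^2\le\langle F_\mu(x),x-y_\mu\rangle\le\mu\varepsilon^2/4 .$$

Then $\hat x=P_\Omega x$ satisfies $\|\hat x-y_\mu\|\le\varepsilon/2+d\le\varepsilon$.

(ii) By (18), every limit point of $y_\mu$ as $\varepsilon\to0$ is a solution of norm at most $\|\bar x\|$. Hence $y_\mu\to\bar x$. For small $\varepsilon$, Assumption 4 gives $\operatorname{dist}(y_\mu,\Omega^*)\le\varepsilon^\sigma/\omega$.

Let $\pi$ be the projection of $y_\mu$ onto the closed convex set $\Omega^*$. Since $\langle\bar x,\pi-\bar x\rangle\ge0$,

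$$\|y_\mu-\bar x\|^2\le2\langle\bar x,\bar x-y_\mu\rangle\le2\langle\bar x,\pi-y_\mu\rangle\le2R\varepsilon^\sigma/\omega .$$

So, for large $i$, the output of run $i$ is within $\varepsilon_i+\sqrt{2R/\omega}\,\varepsilon_i^{\sigma/2}$ of $\bar x$. Runs $0,\dots,i+1$ together use at most $n^{O(\sqrt{n/s})}2^i$ evaluations. The last run completed within $k$ evaluations therefore satisfies $2^i\ge k\,n^{-O(\sqrt{n/s})}$, and the bound follows. $\square$

With $s=1$, every sufficiently late run in (ii) stores a bounded number of vectors at precision $O(\log(1/\varepsilon_i))$. No modulus of continuity of $F$ enters the estimates.

## 4. Applications and Comparison

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. Each of the following tasks can be performed within the bounds (3).*

*(i) If $H$ is a selection of subgradients of a convex function $f$ on $Q$, find $x\in Q$ with $f(x)-\min_Qf\le\varepsilon$.*

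*(ii) For general $H$, find $x\in Q$ with $\sup_{y\in Q}\langle H(y),x-y\rangle\le\varepsilon$.*

**Proof.** (i) A minimizer $x^*$ satisfies (4), and $f(x)-f(x^*)\le\langle H(x),x-x^*\rangle$.

(ii) Put $\mu=\varepsilon/4$ and $H_\mu=H+\mu I$, and let $x_\mu$ be a weak solution for $H_\mu$. Apply Theorem 2 to $H_\mu/2$ with accuracy $\mu\varepsilon^2/16$. Strong monotonicity, together with (4) at the midpoint of $x$ and $x_\mu$, gives

$$\tfrac\mu2\|x-x_\mu\|^2\le\langle H_\mu(x),x-x_\mu\rangle\le\mu\varepsilon^2/8 .$$

Thus $\|x-x_\mu\|\le\varepsilon/2$. For every $y\in Q$,

$$\langle H(y),x-y\rangle\le\varepsilon/2+\mu\langle y,y-x_\mu\rangle\le\varepsilon.\qquad\square$$

Table 1 compares the bounds for convex minimization.

**Table 1.** Minimization of a 1-Lipschitz convex function on $\mathbb B$, for $\varepsilon\le2^{-n^4}$ and $\ell=\log(1/\varepsilon)$.

| Method | Bits | Evaluations |
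|---|---|---|
| Subgradient method [9] | $O(n\ell)$ | $O(\varepsilon^{-2})$ |
| Recursive cutting planes [14], $s=1$ | $O(n\ell)$ | $(C\ell)^n$ |
| Recursive cutting planes [14] | $O(sn\ell)$ | $(Cs\ell)^{n/s}$ |
| Corollary 1, $s=1$ | $O(n\ell)$ | $n^{O(\sqrt n)}\ell$ |
| Corollary 1 | $O(sn\ell)$ | $n^{O(\sqrt{n/s})}\ell$ |

For this problem, every method needs $\Omega(n\ell)$ bits [9] and $\Omega(n\ell)$ evaluations [6]. The case $s=1$ therefore attains the optimal storage and the optimal dependence on $\varepsilon$ at the same time.

Corollary 1 also covers linear optimization over a body given by a separation oracle, once an interior ball is known. This contrasts with the lower bound of [15] for the problem of finding a feasible point.

## 5. Conclusions

In fixed dimension, linear convergence on bounded monotone problems requires neither smoothness nor a stored matrix, provided that evaluations are exact and repeatable and an interior ball is known. This gives an R-linearly convergent method with vector storage for continuous monotone equations under Assumptions 3 and 4. It also gives the optimal dependence on the accuracy for Lipschitz convex minimization with minimal storage.

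Our bound on the number of evaluations is superpolynomial in $n$ when $s=1$, and the storage bound is linear only at high accuracy. We do not know whether these restrictions can be removed while keeping the first power of $\log(1/\varepsilon)$. Nor do we know whether a short recurrence of conjugate gradient type can achieve a linear rate in this generality.
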